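# A Quarter-Power Law for the Posterior Scaling Factor in Bayesian Bandit Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson sampling lets a reconfigurable intelligent surface (RIS) learn its cascaded channel while carrying data. Recent simulations show a benefit from multiplying the sampling covariance by a factor $\rho<1$. This paper asks how far that factor can be reduced. Counting the information carried by the random perturbations gives regret $O(\rho^{-1/2}\sqrt T)$ over $T$ slots. We prove that, for every fixed number of elements, the coefficient of $\sqrt T$ in the Bayesian regret is instead $\rho^{-1/4}$, up to one factor of $\log(1/\rho)$. For a decreasing schedule $\rho_t$, the whole channel is learned whenever $\sum_t\sqrt{\rho_t}=\infty$, so perturbations of finite total energy suffice. Finally, if amplitudes can also be controlled, the unperturbed greedy rule has regret $O(\sqrt T\log^{5/2}T)$ from almost every Gaussian prior.

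## I. Introduction

A passive RIS cannot measure its own channel. It learns only through the reflection patterns that it applies, and those patterns also determine the data rate. Xu, Chen, and Kam [1] treat this coupling as a Bayesian bandit and align the surface to a posterior sample in every slot. Their regret guarantee assumes an information-growth condition. In their last experiment, they scale the sampling covariance by $\rho$ and find a U-shaped regret curve with its minimum near $\rho=0.3$. We study the left side of this curve: how little randomization does implicit channel learning need?

For linear rewards, exact posterior sampling has Bayesian regret $\tilde O(\sqrt T)$ [2], [3], and variance inflation has been studied in detail [4]. The closest analyses to ours are those of Abeille, Janz, and Pike-Burke [5] and of Güçlü, Bose, and Birge [6]. They show that, on a curved action set, the perturbation itself makes the information matrix grow like $\sqrt t$. In the RIS model this argument gives regret $O(\rho^{-1/2}\sqrt T)$, and it does not give consistency when $\sum_t\rho_t<\infty$. Exact regret curves for every covariance multiplier are derived in [7]. There, fresh random arms supply the exploration, and the best multiplier is zero.

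With a fixed real action set, greedy control can stop learning [8], [9]. The established remedies force the actions to disperse [10] or dither around the greedy action [11]. They too obtain their information from the imposed variation.

These arguments leave out a feedback effect. A perturbation moves the posterior mean, which moves the next pattern, which produces a more informative observation. We quantify this effect and obtain the following results.

- We bound the posterior uncertainty in terms of $\sum_{i\le t}\sqrt{\rho_i}$, the accumulated amplitude of the scaling, in place of $\sum_{i\le t}\rho_i$. No information-growth condition is assumed.
- For constant $\rho$, we prove upper and lower bounds that identify the regret exponent $1/4$.
- When amplitudes are adjustable, we characterize exactly the Gaussian priors from which greedy beamforming has regret $\tilde O(\sqrt T)$.

Section II gives the model. Sections III and IV treat decreasing and constant scaling factors, Section V treats amplitude control, and Section VI concludes. The proofs are in the appendices.

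## II. System Model and Scaled Thompson Sampling

### A. System Model

We use the model of [1] with $N\ge2$ elements and noise variance normalized to one. The cascaded channel is $h\sim\mathcal{CN}(0,\Sigma_0)$ with $\Sigma_0\succ0$. Let $x_t$ be the conjugate of the reflection vector in slot $t$, so that $|x_{t,n}|=1$. The pilot observation is
$$y_t=x_t^Hh+\xi_t,\qquad \xi_t\sim\mathcal{CN}(0,1).$$
Given the history $\mathcal F_t$, the posterior is $\mathcal{CN}(\mu_t,\Sigma_t)$, where $\Sigma_t^{-1}=\Sigma_{t-1}^{-1}+x_tx_t^H$. With $q_t=x_t^H\Sigma_{t-1}x_t\le N\|\Sigma_0\|$, the update reads
$$\mu_t=\mu_{t-1}+k_tg_t,\qquad \Sigma_t=\Sigma_{t-1}-k_tk_t^H,\qquad k_t=\frac{\Sigma_{t-1}x_t}{\sqrt{1+q_t}}.\tag{1}$$
The innovation $g_t\sim\mathcal{CN}(0,1)$ is independent of $\mathcal F_{t-1}$ and of the randomization used to choose $x_t$.

### B. Scaled Sampling and Bayesian Regret

Let $u(a)=a/|a|$, applied entrywise, with $u(0)=1$. A *schedule* is a deterministic sequence $1\ge\rho_1\ge\rho_2\ge\cdots>0$. The policy is
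$$h'_t\sim\mathcal{CN}(\mu_{t-1},\rho_t\Sigma_{t-1}),\qquad x_t=u(h'_t).$$
The choice $\rho_t=1$ is Algorithm 1 of [1]. Define
$$A_t=\sum_{i\le t}\sqrt{\rho_i},\qquad \Delta_t=\|h\|_1^2-|x_t^Hh|^2,\qquad \mathcal R_T=\mathbb E\sum_{t\le T}\Delta_t .$$
We have $\Delta_t\le2\|h\|_1(\|h\|_1-\operatorname{Re}x_t^Hh)$ and $|u(a')-u(a)|\le2|a'-a|/|a|$. Hence
$$\Delta_t\le\|h\|_1\sum_n|h_n|\,|x_{t,n}-u(h_n)|^2\le4\|h\|_1\sum_n\frac{|h'_{t,n}-h_n|^2}{|h_n|}.\tag{2}$$

We write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$, and $\|\cdot\|$ is the Euclidean or operator norm. Positive constants $c,C$ may depend on $N$, $\Sigma_0$, and the parameter $M$ below. They never depend on the schedule or on time.

## III. Implicit Channel Learning under Vanishing Randomization

### A. Posterior Contraction

The main estimate applies while the entries of the posterior mean stay comparable to given reference amplitudes.

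**Lemma 1 (Posterior Contraction).** *Fix $M\ge1$, a slot $t_0$, and $\mathcal F_{t_0}$-measurable weights $d_1,\dots,d_N>0$. Put $s_t=\sum_n[\Sigma_t]_{nn}/d_n$. Let $E_t$ be the event that $s_{t_0}\le M\min\{1,d_1,\dots,d_N\}$ and $M^{-1}\le|\mu_{i,n}|/d_n\le M$ for all $n$ and $t_0\le i\le t$. Then*
$$\mathbb E_{t_0}[s_t1_{E_t}]\le C(1+A_t-A_{t_0})^{-1/2},\qquad t\ge t_0,$$
*where $C$ does not depend on the weights.*

*Proof:* See Appendix A. ∎

The following heuristic explains the square root and is not used in the proofs. The component $m$ of the greedy pattern along a poorly known direction behaves roughly like $dm=\sqrt{m^2+\rho}\,dW$. Its stationary law is Cauchy with scale $\sqrt\rho$. Truncated at order one, this law has second moment of order $\sqrt\rho$, far above the injected variance $\rho$. Heavy tails caused by multiplicative noise are classical [12].

### B. Condition for Sublinear Bayesian Regret

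**Theorem 1 (Learning under Vanishing Randomization).** *For each $\delta\in(0,1)$ there is $C_\delta=C(N,\Sigma_0,\delta)$ such that, for every schedule and every $T$, with probability at least $1-\delta$,*
$$\operatorname{tr}\Sigma_T\le\frac{C_\delta}{\sqrt{1+A_T}},\qquad \sum_{t\le T}\Delta_t\le\sum_{t\le T}\frac{C_\delta}{\sqrt{1+A_t}} .$$
*If $\sum_t\sqrt{\rho_t}=\infty$, then $\Sigma_t\to0$ and $\mu_t\to h$ almost surely, and $\mathcal R_T=o(T)$.*

*Proof:* See Appendix B. ∎

For $\rho_t=t^{-\nu}$, the regret bound is $O(T^{1/2+\nu/4})$ when $0\le\nu<2$, and $O(T/\sqrt{\log T})$ when $\nu=2$. If $1<\nu\le2$, then
$$\sum_{t\ge1}\mathbb E\|h'_t-\mu_{t-1}\|^2\le\operatorname{tr}\Sigma_0\sum_{t\ge1}\rho_t<\infty .$$
Thus the perturbations have finite total energy, yet the information in every channel direction tends to infinity.

## IV. Performance Analysis for a Constant Scaling Factor

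In this section $\rho_t=\rho$. We give two auxiliary results and then determine the regret exponent.

### A. Moment Bound and Limiting Dynamics

The first lemma adapts the direct argument of [5], [6] to unit-modulus patterns. It is used to control exceptional events.

**Lemma 2 (Direct Moment Bound).** *For every $p\ge1$,*
$$\mathbb E(\operatorname{tr}\Sigma_t)^p\le C_p\,(\rho(t+1))^{-p/2}.$$

*Proof:* See Appendix C. ∎

Appendix E shows that, at late times, the rescaled posterior follows the diffusion
$$d\Lambda=(zz^\top+\rho\Lambda^{-1})\,d\tau,\qquad dz=-\frac z\tau\,d\tau+\Lambda^{-1}z\,dW+\sqrt\rho\,\Lambda^{-3/2}dW'.\tag{3}$$
Here $z\in\mathbb R^{N-1}$ is the offset of the greedy phases from the average of the past phases, and $\Lambda\succ0$ is the real information matrix of the phases. The Brownian motions $W$ and $W'$ are independent, of dimensions $1$ and $N-1$.

**Lemma 3 (Stalled Information Growth).** *Let $\rho\le2^{-11}$, and start (3) at $\tau=1$ with $\|z\|^2+\operatorname{tr}\Lambda+\operatorname{tr}\Lambda^{-1}<K$. Put $L=400K^2/\sqrt\rho$. With probability at least $1/8$,*
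$$\max_{2\le\tau\le L}\frac{\sqrt\tau}{\lambda_{\min}(\Lambda(\tau))}\ge\frac{\rho^{-1/4}}8 .$$

*Proof:* See Appendix D. ∎

### B. The Regret Exponent

**Theorem 2 (Quarter-Power Law).** *For $0<\rho\le2^{-11}$,*
$$\frac{c\,\rho^{-1/4}}{\log(1/\rho)}\le\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}\le C\rho^{-1/4}.$$
*The upper bound holds for all $\rho\in(0,1]$.*

*Proof:* See Appendix E. ∎

The long-run regret coefficient therefore diverges as $\rho\to0$, but only as the square root of the direct estimate.

## V. Greedy Beamforming with Amplitude Control

Now let $x_t$ range over the unit sphere of $\mathbb C^N$, as for an active array, and let $\Delta_t=\|h\|^2-|x_t^Hh|^2$. We allow a prior $\mathcal{CN}(\mu_0,\Sigma_0)$ with $\mu_0\ne0$ and use the greedy rule $x_t=\mu_{t-1}/\|\mu_{t-1}\|$. With $P_t=\Sigma_t^{-1}$, define
$$\mathcal D_t=\det[\mu_t,P_t\mu_t,\dots,P_t^{N-1}\mu_t].$$
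By the Vandermonde formula, $\mathcal D_0\ne0$ exactly when $\Sigma_0$ has distinct eigenvalues and $\mu_0$ is orthogonal to none of its eigenvectors.

**Theorem 3 (Learning without Randomization).** *If $\mathcal D_0=0$, then $\mathcal R_T\ge\lambda_{\min}(\Sigma_0)T$. Otherwise, put*
$$\Omega^2=\mathbb E\|h\|^2,\qquad \Xi_T=\log\frac{\Omega^N(\|P_0\|+T)^{N(N-1)/2}}{|\mathcal D_0|}.$$
*Then, for $T\ge2$ and an absolute constant $C$,*
$$\mathcal R_T\le C(\Omega+\Omega^2)(N+\Xi_T)\sqrt T\log^{3/2}T=O(\sqrt T\log^{5/2}T).$$

*Proof:* See Appendix F. ∎

The proof combines the classical feedback invariance of the controllability determinant [13] with Jensen's formula, which gives $\mathbb E\log|1+\beta g|\ge0$ for circularly symmetric Gaussian $g$. For real Gaussian $g$ and small $\beta\ne0$, this expectation is negative. The argument thus depends on complex observations, in contrast with the real models of [8], [9].

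## VI. Conclusion

Posterior feedback amplifies weak randomization. For a phase-only RIS, it reduces the cost of a small scaling factor to $\rho^{-1/4+o(1)}$ and makes finite perturbation energy sufficient. With amplitude control, generic priors need no randomization.

The constants in Theorems 1 and 2 depend on $N$, so these results do not locate the short-horizon minimum observed in [1]. We have not closed the logarithmic gap in Theorem 2. We also do not claim that $\sum_t\sqrt{\rho_t}=\infty$ is necessary.

## Appendix A: Proof of Lemma 1

We first find constants $c_0\in(0,1)$ and $C_0$ such that, for $t_0\le t_1<t_2$,
$$\mathbb E_{t_1}s_{t_2}\le(1-c_0)s_{t_1}\quad\text{on }E_{t_1}\cap\{A_{t_2}-A_{t_1}\ge C_0s_{t_1}^{-2}\}.\tag{4}$$
In Steps 1–5 we condition on $\mathcal F_{t_1}$ and work on this event.

*Step 1: Rescaling.* Put $s=s_{t_1}\le M$, $D=\operatorname{diag}(d_n)$, $\epsilon_t=\sqrt{\rho_t}$, and
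$$\alpha_t=(sD)^{-1/2}(\mu_t-\mu_{t_1}),\qquad S_t=(sD)^{-1/2}\Sigma_t(sD)^{-1/2},$$
$$U_n(\alpha)=r_n^{-1}u(\mu_{t_1,n}/d_n+r_n\alpha_n),\qquad r_n=\sqrt{s/d_n}\le\sqrt M .$$
With fresh vectors $\gamma_t\sim\mathcal{CN}(0,I)$, the update (1) becomes
$$\alpha_t=\alpha_{t-1}+\kappa_tg_t,\quad S_t=S_{t-1}-\kappa_t\kappa_t^H,\quad \kappa_t=\frac{s\,S_{t-1}U(\alpha_{t-1}+\epsilon_tS_{t-1}^{1/2}\gamma_t)}{\sqrt{1+q_t}} .$$
Since $\operatorname{tr}S_{t_1}=1$, we have $\sum_{t>t_1}\|\kappa_t\|^2\le1$ and $\mathbb E(\|\alpha_t\|^2+\operatorname{tr}S_t)=1$.

For every $\alpha$, $\|U(\alpha)-U(0)\|\le2M\|\alpha\|$. On the ball $\|\alpha\|\le r_0=1/(2M^{3/2})$, the derivatives of $U$ of orders one to three are bounded by $C$. Since $\partial u/\partial a=1/(2|a|)$, the complex-linear part $H(\alpha)$ of the derivative of $U$ is diagonal on this ball, with entries in $[c,C]$.

The vector $U(0)$ may be large, so we control it separately. Let $\ell=\lceil s^{-2}\rceil$ and $t'=t_1+\ell$, and let $\bar x$ be the average of $x_{t_1+1},\dots,x_{t'}$. From $\Sigma_{t'}^{-1}\succeq\ell\bar x\bar x^H$ we get $\bar x^H\Sigma_{t'}\bar x\le s^2$. Thus $\bar U=(D/s)^{1/2}\bar x$ satisfies $\bar U^HS_{t'}\bar U\le1$. Also $\mathbb E\|\bar U-U(0)\|^2\le4M^2$. Therefore
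$$Q=U(0)^HS_{t'}U(0)\quad\text{satisfies}\quad\mathbb EQ\le2+8M^2 .$$
For $t\ge t'$, put $\beta_t=S_tU(0)$. Then $\|\beta_t\|\le\sqrt Q$, and the Cauchy–Schwarz inequality gives
$$\sum_{t>t'}\|\beta_t-\beta_{t-1}\|=\sum_{t>t'}\|\kappa_t\|\,|\kappa_t^HU(0)|\le\sqrt Q.\tag{5}$$

*Step 2: Projection onto poorly known directions.* The matrix $S_{t_1}H(0)$ is similar, through $H(0)^{1/2}$, to a positive definite matrix with largest eigenvalue $\lambda\in[c,C]$. Some $\lambda_*\in[\lambda/2,\lambda]$ is at distance at least $\lambda/(4N)$ from all eigenvalues. The resolvent is therefore bounded by $C$ on the circle with diameter $[\lambda_*,2\lambda]$.

For a small constant $r\le r_0/2$, the resolvent of $SH(\alpha)$ remains bounded on this circle whenever $\|\alpha\|\le2r$ and $\|S-S_{t_1}\|_F\le2r$. Define
$$\Pi(\alpha,S)=\frac1{2\pi j}\oint(\zeta-SH(\alpha))^{-1}d\zeta .$$
This is a nonzero projector, and it and its first two derivatives are bounded by $C$. It commutes with $SH$. Inserting $\zeta^{-1}$ in the integral gives a bounded inverse of $SH$ on its range. Hence, for $0\preceq S\preceq I$ and all vectors $v$,
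$$\|\Pi SHv\|\ge c\|\Pi v\|,\qquad \|\Pi SHS^{1/2}\|\ge c\|\Pi(SH)^2\|\ge c.\tag{6}$$

*Step 3: An approximate martingale.* Let $\tau$ be the first $t\ge t_1$ with $\|\alpha_t\|>r$ or $\operatorname{tr}S_t<1-r$. Before $\tau$ we have $\|S_t-S_{t_1}\|_F\le r$. Use smooth cutoffs to extend $\Pi$ and $U-U(0)$ from a neighborhood of this region to global functions $\tilde\Pi$ and $Z$, bounded by $C$ together with their first two derivatives. For $t\ge t'$, set
$$m_t=\tilde\Pi(\alpha_t,S_t)\big(\beta_t+S_tZ(\alpha_t)\big).$$
Then $\|m_t\|\le C(1+\sqrt Q)$. Taylor's formula gives
$$m_t-m_{t-1}=\omega_t+e_t,\qquad \omega_t=a_tg_t+a'_t\bar g_t .$$
Here $\omega_t$ is the derivative with respect to $\alpha$ applied to $\kappa_tg_t$, so $a_t$ and $a'_t$ are determined by $\mathcal F_{t-1}$ and $\gamma_t$. The remainder satisfies
$$\|e_t\|\le C(1+\sqrt Q)\|\kappa_t\|^2(1+|g_t|^2)+C\|\beta_t-\beta_{t-1}\|.$$
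Thus $\mathbb E_{t-1}\omega_t=0$ and, by (5), $\mathbb E\sum_{t>t'}\|e_t\|\le C$.

*Step 4: Size of the increments.* Fix $t'<t\le\tau$ and omit time indices, with state variables evaluated at $t-1$. Put
$$w=SU(\alpha),\qquad w'=SU(\alpha+\epsilon S^{1/2}\gamma).$$
Then $m=\Pi w$, $\kappa=sw'/\sqrt{1+q}$, and $a=\Pi SH\kappa+(\partial_\alpha\Pi[\kappa])w$. By (6),
$$\|a\|\ge s\big(c\|\Pi w'\|-C\|w\|\|w'\|\big).\tag{7}$$

For $\|\gamma\|\le r$ we have $w'=w+\epsilon\mathcal L\gamma+O(\epsilon^2\|\gamma\|^2)$. The real-linear map $\mathcal L$ has norm at most $C$ and complex-linear part $SHS^{1/2}$. A real-linear map has norm at least that of its complex-linear part, so (6) gives a unit vector $\gamma_*$ with $\|\Pi\mathcal L\gamma_*\|\ge c$. Choose its sign so that $\operatorname{Re}(m^H\Pi\mathcal L\gamma_*)\ge0$.

For a small constant $\eta$, the event $\|\gamma-\eta\gamma_*\|\le\eta^2$ has probability at least $c$. On it, $\|w'\|\le\|w\|+C\epsilon$ and
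$$\|\Pi w'\|\ge\frac{\|m\|+c\epsilon\eta}{\sqrt2}-C\epsilon\eta^2\ge c(\|m\|+\epsilon).$$

Call the slot *quiet* if $\|w\|\le\eta'\sqrt\epsilon$, where $\eta'$ is a further small constant. In a quiet slot, the event above gives $\|w\|\|w'\|\le C\eta'\epsilon$, so (7) yields $\|a\|\ge cs(\|m\|+\epsilon)$. By the parallelogram law, $\|ag+a'\bar g\|\ge\|a\||g|$ holds for at least one of $g$ and $jg$, and these have the same law. Hence, in a quiet slot,
$$\mathbb P\big(\|\omega_t\|\ge cs(\|m_{t-1}\|+\epsilon_t)\,\big|\,\mathcal F_{t-1}\big)\ge c.\tag{8}$$
If the slot is not quiet, then $\|w\|>\eta'\sqrt\epsilon\ge\eta'\epsilon$, and $\|w'\|\ge\|w\|/2$ whenever $\|\gamma\|\le c\eta'$. In that case,
$$\mathbb E_{t-1}\|\kappa_t\|^2\ge cs^2\epsilon_t.\tag{9}$$

*Step 5: A smoothed absolute value.* Summing over the $2N$ real coordinates of $m$, define
$$\psi_\epsilon(m)=\sum_i\big(|m_i|-\epsilon\log(1+|m_i|/\epsilon)\big).$$
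This function is nonnegative, $\sqrt{2N}$-Lipschitz, and nonincreasing in $\epsilon$. Its Hessian is at least $\epsilon(\epsilon+\|m\|)^{-2}I$. Therefore
$$\psi_\epsilon(m+\omega)\ge\psi_\epsilon(m)+\nabla\psi_\epsilon(m)\cdot\omega+\frac\epsilon2\Big(\frac{\|\omega\|}{\epsilon+\|m\|+\|\omega\|}\Big)^2 .$$
Using (8), $s\le M$, and $\epsilon_{t+1}\le\epsilon_t$, we obtain for every $t>t'$
$$\mathbb E_{t-1}\psi_{\epsilon_{t+1}}(m_t)\ge\psi_{\epsilon_t}(m_{t-1})+cs^2\epsilon_t1_{\{t\le\tau,\ t\text{ quiet}\}}-C\,\mathbb E_{t-1}\|e_t\| .$$
Sum this inequality and apply the bounds of Step 3. For the slots that are not quiet, use (9) and $\sum_t\|\kappa_t\|^2\le1$. The result is
$$\mathbb E\sum_{t'<t\le\tau}s^2\epsilon_t\le C .$$
Since $s^2(A_{t'}-A_{t_1})\le1+M^2$, a large enough $C_0$ forces $\mathbb P(\tau\le t_2)\ge1/2$.

Let $v=1-\mathbb E\operatorname{tr}S_{t_2}=\mathbb E\|\alpha_{t_2}\|^2$. The inequalities of Markov and Doob give $\mathbb P(\tau\le t_2)\le v/r+v/r^2$. Hence $v\ge r^2/4$, which proves (4).

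*Step 6: Iteration.* The function $f(t)=\mathbb E_{t_0}[s_t1_{E_t}]$ is nonincreasing and at most $M$. By (4),
$$f(t_2)\le(1-c_0)f(t_1)+\sqrt{C_0/(A_{t_2}-A_{t_1})}.$$
For $i\ge0$, let $T_i$ be the first $t$, if any, with $A_t-A_{t_0}\ge(2/c_0)(1+c_0)^i$. The increments of $A_t$ are at most one, so $A_{T_{i+1}}-A_{T_i}\ge(1+c_0)^i$. Thus $F_i=(1+c_0)^{i/2}f(T_i)$ satisfies
$$F_{i+1}\le(1-c_0)\sqrt{1+c_0}\,F_i+\sqrt{2C_0}.$$
The coefficient of $F_i$ is less than one, so $F_i\le C$. Monotonicity of $f$ completes the proof. ∎

## Appendix B: Proof of Theorem 1

Since $\mu_0=0$, the law of $(h,x_1,\mu_1,\Sigma_1)$ does not depend on the schedule. The vector $x_1$ has a density on the torus and $[\Sigma_0]_{nn}>0$, so $\mu_{1,n}\ne0$ almost surely.

By (1) and Jensen's formula, $\log|\mu_{t,n}|$ is a submartingale for $t\ge1$, conditionally on $\mathcal F_1$. Stopping it when $|\mu_{t,n}|<1/M$ gives
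$$\mathbb P\Big(\inf_{t\ge1}|\mu_{t,n}|<\frac1M\,\Big|\,\mathcal F_1\Big)\le\frac{\mathbb E_1|h_n|-\log|\mu_{1,n}|}{\log M}.$$
Doob's inequality gives $\mathbb P(\sup_t|\mu_{t,n}|>M)\le\mathbb E|h_n|/M$.

Take $t_0=1$ and $d_n=1$ in Lemma 1, and let $E_\infty=\bigcap_tE_t$. By dominated convergence, there is $M\ge\operatorname{tr}\Sigma_0$, independent of the schedule, for which
$$G=E_\infty\cap\{M^{-1}\le|h_n|\le M\text{ for all }n\}$$
has probability at least $1-\delta/2$. For $t\ge2$, (2) and Lemma 1 yield
$$\mathbb E[\Delta_t1_G]\le4NM^2\,\mathbb E\big[\|h'_t-h\|^21_{E_{t-1}}\big]\le8NM^2\,\mathbb E[s_{t-1}1_{E_{t-1}}]\le\frac C{\sqrt{1+A_t}} .$$
The first slot contributes a constant. Lemma 1 also bounds $\mathbb E[1_G\operatorname{tr}\Sigma_T]$. Markov's inequality now proves both finite-horizon bounds.

If $A_t\to\infty$, the monotone sequence $\operatorname{tr}\Sigma_t$ tends to zero in probability, and hence almost surely. Then $\mathbb E\|\mu_t-h\|^2\to0$, so the martingale $\mu_t$ converges to $h$ almost surely. By (2), $\Delta_t\to0$ in probability. Since $\Delta_t\le\|h\|_1^2$, it follows that $\mathbb E\Delta_t\to0$. ∎

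## Appendix C: Proof of Lemma 2

Write $s_t=\operatorname{tr}\Sigma_t$ and $h'_t=\mu_{t-1}+\sqrt\rho\,\zeta$. The map $u$ is bounded and has locally integrable weak derivatives. Gaussian integration by parts therefore gives
$$\mathbb E_{t-1}[x_t\zeta^H]=\sqrt\rho\,\bar H\Sigma_{t-1},\qquad \bar H=\operatorname{diag}\Big(\mathbb E_{t-1}\frac1{2|h'_{t,n}|}\Big)\succeq\frac{cI}{1+\|\mu_{t-1}\|}.$$
Let $(\lambda,f)$ be a top eigenpair of $\Sigma_{t-1}$ with $\|f\|=1$. The Cauchy–Schwarz inequality gives $\mathbb E_{t-1}|f^Hx_t|^2\ge\rho\lambda(f^H\bar Hf)^2$. Since $\|k_t\|\ge c\lambda|f^Hx_t|$,
$$\mathbb E_{t-1}\|k_t\|^2\ge\frac{c\rho\,s_{t-1}^3}{(1+\|\mu_{t-1}\|)^2}.$$

For $R\ge1$, let $F_t=\mathbb E[s_t^{2p}1\{\max_{i\le t}\|\mu_i\|\le R\}]$. From $s_t^{2p}\le s_{t-1}^{2p}-s_{t-1}^{2p-1}\|k_t\|^2$ and Jensen's inequality,
$$F_t\le F_{t-1}-c\rho R^{-2}F_{t-1}^{1+1/p}.$$
Thus $F_t^{-1/p}$ increases by at least $c\rho/(pR^2)$ per slot, and $F_t\le C_pR^{2p}(\rho(t+1))^{-p}$.

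Let $\mu^*=\sup_i\|\mu_i\|$, which has all moments by Doob's inequality. Splitting according to $\lceil\mu^*\rceil$ and using the Cauchy–Schwarz inequality gives
$$\mathbb Es_t^p\le C_p(\rho(t+1))^{-p/2}\sum_{R=1}^\infty R^p\,\mathbb P(\mu^*\ge R-1)^{1/2}.$$
The series converges. ∎

## Appendix D: Proof of Lemma 3

By Itô's formula, $\|z\|^2+\operatorname{tr}\Lambda^{-1}$ is a nonnegative local supermartingale. Since $\Lambda$ increases, solutions of (3) do not explode. The coefficients are smooth, so the law of the solution depends continuously on the initial point.

*Step 1: Reduction to simple eigenvalues.* Multiply the coefficients by a smooth, compactly supported cutoff. The solutions then form a flow of $C^1$ diffeomorphisms with jointly continuous Jacobian [14, Sec. 4.6]. Fix a sample path and a bounded set of initial points. For $1\le\tau\le L$, the images are bounded, the Jacobian determinant is bounded away from zero, and $\Lambda$ is uniformly Lipschitz in $\tau$.

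If two eigenvalues ever coincide, their gap is $O(\eta)$ at some point of a time grid of mesh $\eta$. Bounded real symmetric matrices with such a gap occupy volume $O(\eta^2)$, because Lebesgue measure has the factor $\prod_{i<k}|\lambda_i-\lambda_k|$ in spectral coordinates. The corresponding initial points therefore have volume $O(\eta^{-1}\eta^2)$, which tends to zero.

By Fubini's theorem and a countable family of cutoffs, almost every initial point gives almost surely a simple spectrum on $[1,L]$. The event in the lemma is closed in path space. By the portmanteau theorem, it suffices to treat these initial points.

Let $\lambda=\lambda_1<\lambda_2<\cdots$ be the eigenvalues, with $C^1$ unit eigenvectors $f_i$, and put $a=f_1^\top z$. First-order perturbation theory gives
$$\dot\lambda=a^2+\frac\rho\lambda,\qquad da=-a\Big(\frac1\tau+\sum_{i\ge2}\frac{(f_i^\top z)^2}{\lambda_i-\lambda}\Big)d\tau+d\mathcal M,\tag{10}$$
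where $\mathcal M$ is a local martingale with $d\langle\mathcal M\rangle=\lambda^{-2}(a^2+\rho/\lambda)\,d\tau=-d(1/\lambda)$.

*Step 2: Reaching a stalled state.* The supermartingale above gives $\mathbb E[\|z(2)\|^2+\operatorname{tr}\Lambda(2)]\le2K$. So, with probability at least $1/2$, both $a(2)^2$ and $\lambda(2)$ are at most $4K$.

Let $\tau_1$ be the first $\tau\ge2$ with $a^2\lambda\le\rho$. Until $\tau_1$, the process $a$ does not vanish, and (10) shows that $\tau|a|$ is a nonnegative local supermartingale. With conditional probability at least $1/2$, it stays at most $8\sqrt K$.

On that event, $\dot\lambda\le2a^2\le128K/\tau^2$ before $\tau_1$. Hence $\lambda\le68K$ up to $\tau_1$, and the definition of $\tau_1$ gives $\tau_1\le66K/\sqrt\rho$.

*Step 3: Remaining stalled.* Put $\lambda_\circ=\lambda(\tau_1)$, $Y=a\sqrt{\lambda_\circ}$, and $v=\lambda_\circ/\lambda$. For $\tau\ge\tau_1$,
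$$d\langle Y\rangle=-dv\le\lambda_\circ^{-2}(Y^2+\rho)\,d\tau .$$
Let $\tau_2$ be the first later time with $|Y|=1$ or $v=1/2$, and define
$$\Psi=\sqrt{Y^2+\rho}-\frac{Y^2}4+\frac{1-v}4 .$$
On $[\tau_1,\tau_2]$ we have $\Psi\ge0$ and $Y\partial_Y\Psi\ge0$. By (10), the drift of $\Psi$ is therefore at most
$$\tfrac12\rho(Y^2+\rho)^{-3/2}\,d\langle Y\rangle\le\tfrac12\sqrt\rho\,\lambda_\circ^{-2}\,d\tau .$$
Moreover, $\Psi(\tau_1)\le\sqrt{2\rho}\le1/32$ and $\Psi(\tau_2)\ge1/8$. For $\tau_3=\tau_1+\lambda_\circ^2/(16\sqrt\rho)$, optional stopping bounds the conditional probability of $\tau_2\le\tau_3$ by $8(1/32+1/32)=1/2$.

On the complement, $\sqrt{\tau_3}/\lambda(\tau_3)\ge\rho^{-1/4}/8$. Since $K\ge1$, we also have $\tau_3\le(66K+289K^2)/\sqrt\rho\le L$. The three events together have probability at least $1/8$. ∎

## Appendix E: Proof of Theorem 2

*Upper bound.* Since $1/|h_n|\in L^{7/4}$, inequality (2), Lemma 2, and Hölder's inequality give $\|\Delta_t\|_{L^{3/2}}\le C(\rho t)^{-1/2}$.

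Fix $t_0\ge1$ and apply Lemma 1 with $d_n=|\mu_{t_0,n}|$ and $M=2$. By Theorem 1, $\mathbb P(E_\infty)\to1$ as $t_0\to\infty$, and $|h_n|/d_n\in[1/2,2]$ on $E_\infty$. For $t>t_0$, (2) gives
$$\mathbb E[\Delta_t1_{E_\infty}]\le32\,\mathbb E\big[\|d\|_1s_{t-1}1_{E_{t-1}}\big]\le\frac{C\,\mathbb E\|h\|_1}{\sqrt{1+\sqrt\rho\,(t-1-t_0)}} .$$
Consequently,
$$\limsup_{t\to\infty}\sqrt t\,\mathbb E\Delta_t\le C\rho^{-1/4}+C\rho^{-1/2}\mathbb P(E_\infty^c)^{1/3}.$$
Let $t_0\to\infty$ and sum over $t$.

*Lower bound, Step 1: Local coordinates.* Fix $\rho$ and let $T\to\infty$. Since $\mu_T\to h$, there is $M$, independent of $\rho$, such that
$$G_T=\{M^{-1}\le|\mu_{T,n}|\le M\text{ for all }n\}$$
has probability at least $3/4$ for large $T$. The policy and the regret are unchanged by rotating the phase of each coordinate. On $G_T$ we may therefore take $\mu_T=d$ to have positive entries.

Let $D=\operatorname{diag}(d)$. Let $B$ be a real $N\times(N-1)$ matrix with orthonormal columns orthogonal to $D^{1/2}\mathbf 1$. Define
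$$V=\big[\,d/\|d\|_1,\ \ jT^{1/4}D^{1/2}B\,\big],\qquad h=d+T^{-1/2}V\theta,\qquad X_t=V^Hx_t,$$
where $\theta=(\theta_0,\theta_1)\in\mathbb C\times\mathbb C^{N-1}$. The posterior of $\theta$ is $\mathcal{CN}(\hat\theta_t,J_t^{-1})$, with $\hat\theta_T=0$ and
$$J_t=T^{-1}V^H\Sigma_0^{-1}V+T^{-1}\sum_{i\le t}X_iX_i^H .$$
The first term is $O(T^{-1/2})$. For all $v\in\mathbb C^N$ we have $u(d+v)=\mathbf 1+jD^{-1}\operatorname{Im}v+O(\|v\|^2)$. Hence
$$V^Hu(d+v)=\big(1,\ T^{1/4}B^\top D^{-1/2}\operatorname{Im}v\big)+O\big(\|v\|+T^{1/4}\|v\|^2\big).\tag{11}$$

*Step 2: The state at time $T$.* Lemma 2 gives $\mathbb E\|h'_i-\mu_T\|^4\le C/(\rho i)$ for $i\le T$. By (11), $X_i=(1,\phi_i)+r_i$ with $\phi_i$ real, where
$$\mathbb E\Big[\frac{1_{G_T}}T\sum_{i\le T}\|\phi_i\|^2\Big]\le C\rho^{-1/2},\qquad \mathbb E\Big[\frac{1_{G_T}}T\sum_{i\le T}\|r_i\|^2\Big]\to0 .$$
Also, $\theta_1=-jT^{1/4}B^\top D^{-1/2}(h-d)$. Its posterior covariance, the block $[J_T^{-1}]_{11}$, has trace at most $M\sqrt T\operatorname{tr}\Sigma_T$. This bound has mean at most $C\rho^{-1/2}$.

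By Markov's inequality, for large $T$ there are $\mathcal F_T$-events $G'_T\subset G_T$ of probability at least $1/2$ on which, uniformly,
$$\operatorname{tr}J_T+\operatorname{tr}[J_T^{-1}]_{11}\le C\rho^{-1/2},\qquad \operatorname{Im}J_T\to0,\qquad [J_T]_{00}\to1 .$$
By the Schur complement formula, these matrices lie in a compact set of positive definite matrices.

*Step 3: The diffusion limit.* Condition on any sequence of histories in $G'_T$ along which $J_T$ converges. For $t>T$, the pair $(\hat\theta_t,J_t)$ is a Markov chain with
$$J_t=J_{t-1}+\frac{X_tX_t^H}T,\qquad \hat\theta_t=\hat\theta_{t-1}+\frac{J_{t-1}^{-1}X_t\,g_t}{\sqrt{T+X_t^HJ_{t-1}^{-1}X_t}} .$$
By (11),
$$X_t=(1,\operatorname{Re}\theta'_1)+O\big(T^{-1/4}(1+\|\theta'\|^2)\big),\qquad \theta'\sim\mathcal{CN}(\hat\theta_{t-1},\rho J_{t-1}^{-1}).$$

We use the following diffusion approximation theorem [15, Sec. 11.2]. Suppose that $T$ times the conditional mean and covariance of a step converge locally uniformly to the continuous coefficients of a nonexplosive diffusion that is unique in law. Suppose also that $T$ times the fourth moment of a step vanishes locally uniformly, and that the initial points converge. Then the chains, run with time step $1/T$, converge weakly to that diffusion.

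Here the fourth moments are locally $O(T^{-2})$, and $J_t\succeq J_T$ stays away from singular matrices. The limit is
$$dJ=\Gamma\,d\tau,\qquad d\hat\theta=J^{-1}\Gamma^{1/2}dW_{\mathbb C},$$
where $W_{\mathbb C}$ is a standard complex Brownian motion and $\Gamma\succ0$ is the second-moment matrix of $(1,\operatorname{Re}\theta'_1)$. The coefficients are smooth. The quadratic variation of $\hat\theta$ is at most $\operatorname{tr}J(1)^{-1}$, which excludes explosion. The theorem therefore applies.

The matrix $J$ starts real and stays real. Write
$$J=\begin{pmatrix}\tau&\tau\bar\phi^\top\\ \tau\bar\phi&\Lambda'+\tau\bar\phi\bar\phi^\top\end{pmatrix},\qquad z'=\operatorname{Re}\hat\theta_1-\bar\phi .$$
Direct substitution gives
$$d\bar\phi=\frac{z'}\tau\,d\tau,\qquad d\Lambda'=\Big(z'z'^\top+\frac\rho2\Lambda'^{-1}\Big)d\tau,\qquad d\langle\operatorname{Re}\hat\theta_1\rangle=-\tfrac12\,d(\Lambda'^{-1}).$$
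Thus $(z,\Lambda)=(2^{1/4}z',2^{1/2}\Lambda')$ has the law of a solution of (3). Its initial point satisfies the hypothesis of Lemma 3 with $K=C\rho^{-1/2}$.

*Step 4: Regret.* With $\omega_n=\bar x_{t,n}u(h_n)$, we have
$$\Delta_t=\tfrac12\sum_{m,n}|h_m||h_n|\,|\omega_m-\omega_n|^2 .$$
Locally uniformly in $(\theta,\theta')$,
$$\omega=\mathbf 1+jT^{-1/4}D^{-1/2}B\operatorname{Re}(\theta_1-\theta'_1)+O(T^{-1/2}),$$
and therefore $\sqrt T\Delta_t=\|d\|_1\|\operatorname{Re}(\theta_1-\theta'_1)\|^2+o(1)$. Since $\theta$ and $\theta'$ are conditionally independent, the main term has conditional mean at least $\frac12\|d\|_1\operatorname{tr}[J_{t-1}^{-1}]_{11}$.

Let $\lambda=\lambda_{\min}(\Lambda)$, which is increasing. The Skorokhod representation and Fatou's lemma give, along our sequence of histories,
$$\liminf\ T^{-1/2}\,\mathbb E_T\sum_{T<t\le\tau T}\Delta_t\ge c\int_1^\tau\mathbb E\frac{d\tau'}{\lambda(\tau')}\ge c(\tau-1)\,\mathbb E\frac1{\lambda(\tau)} .$$
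Take $L$ from Lemma 3, put $I=\lceil\log_2L\rceil\le C\log(1/\rho)$, and define
$$Y_T=\sum_{i=1}^I(2^iT)^{-1/2}\,\mathbb E_T\sum_{T<t\le2^iT}\Delta_t .$$
By Lemma 3,
$$\liminf Y_T\ge c\,\mathbb E\sum_{i=1}^I\frac{2^{i/2}}{\lambda(2^i)}\ge c\,\mathbb E\max_{2\le\tau\le L}\frac{\sqrt\tau}{\lambda(\tau)}\ge c\rho^{-1/4}.$$
Every sequence of histories in $G'_T$ has a subsequence along which $J_T$ converges. Hence $Y_T\ge c\rho^{-1/4}$ throughout $G'_T$ for all large $T$, after decreasing $c$. Taking expectations gives
$$I\cdot\limsup_{T\to\infty}\frac{\mathcal R_T}{\sqrt T}\ge\limsup_{T\to\infty}\mathbb EY_T\ge c\rho^{-1/4},$$
as required. ∎

## Appendix F: Proof of Theorem 3

Suppose $\mathcal D_0=0$. The vectors $P_0^i\mu_0$ span a proper subspace that is invariant under $P_0$. By induction, it is invariant under every $P_t$ and contains every $\mu_t$ and $x_t$. The component of $h$ orthogonal to it is lost in each slot, which gives the linear lower bound.

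Now suppose $\mathcal D_0\ne0$. All constants below are absolute. Since $\Sigma_tx_t=\Sigma_{t-1}x_t/(1+q_t)$, the update (1) becomes
$$\mu_t=(I+g_tB_t)\mu_{t-1},\qquad B_t=\frac{\sqrt{1+q_t}}{\|\mu_{t-1}\|}\,\Sigma_t .$$
The matrix $B_t$ is positive definite, $\mathcal F_{t-1}$-measurable, and commutes with $P_t$.

The range of $P_t-P_{t-1}$ is spanned by $\mu_{t-1}$. By induction on $i$, the vector $P_t^i\mu_{t-1}-P_{t-1}^i\mu_{t-1}$ is a combination of the $P_{t-1}^l\mu_{t-1}$ with $l<i$. Column operations now give the exact identity
$$\mathcal D_t=\det(I+g_tB_t)\,\mathcal D_{t-1}.\tag{12}$$
In particular, $\mu_t\ne0$ almost surely.

Let $Z_t=\log|\det(I+g_tB_t)|$ and $\chi_t=\min\{1,\operatorname{tr}B_t\}$. Jensen's formula gives $\mathbb E_{t-1}Z_t\ge0$. When $\operatorname{Re}g_t\ge1$, we have $Z_t\ge\log(1+\operatorname{tr}B_t)\ge\chi_t\log2$. Since $e^y\ge1+y+\frac12\max\{y,0\}^2$, there is $c_1\in(0,1)$ with
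$$\mathbb E_{t-1}e^{pZ_t}\ge e^{c_1p^2\chi_t^2},\qquad 0<p\le1 .$$
Put $V=c_1\sum_{t\le T}\chi_t^2\le T$. Iterating with (12) yields
$$|\mathcal D_0|^p\le\mathbb E\big[|\mathcal D_T|^pe^{-p^2V}\big].$$

Hadamard's inequality gives $\Xi_T\ge0$ and $|\mathcal D_T|\le\|\mu_T\|^N(\|P_0\|+T)^{N(N-1)/2}$. For $p\le1/N$ we have $\mathbb E\|\mu_T\|^{2pN}\le\Omega^{2pN}$. The Cauchy–Schwarz inequality then gives
$$\mathbb Ee^{-2p^2V}\ge e^{-2p\Xi_T}\ge1-2p\Xi_T .$$
Taking $p=1/v$ shows that $\mathbb P(\sqrt V\ge v)\le3\Xi_T/v$ for $v\ge N$. Hence
$$\mathbb E\sqrt V\le N+2\Xi_T\log T.\tag{13}$$

Finally, $\mathbb E_{t-1}\Delta_t=\operatorname{tr}\Sigma_{t-1}-q_t$. With $\mu^*=\sup_t\|\mu_t\|$, we have $\operatorname{tr}\Sigma_t\le(\Omega^2+\mu^*)\chi_t$. Therefore
$$\mathcal R_T\le\Omega^2+C\sqrt T\,\mathbb E\big[(\Omega^2+\mu^*)\sqrt V\big].$$
Apply Hölder's inequality with exponent $r=2+\log T$. Doob's inequality and Gaussian moment bounds give $\|\mu^*\|_{L^r}\le C\Omega\sqrt r$. Since $V\le T$, we have $\mathbb E(\sqrt V)^{r/(r-1)}\le\sqrt e\,\mathbb E\sqrt V$. Combining these bounds with (13) proves the theorem. ∎
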